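# The Price of Perturbing Once: Private Mean Embeddings and Non-Interactive Local Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

DP-MERF releases one noisy mean embedding of a dataset and trains a generator on that release alone. We determine what this paradigm can achieve when both the feature map and the generator are arbitrary. First, for every workload of linear queries and every dataset size $m$, we identify the optimal error within a factor of four. It agrees, up to universal constants, with the optimal error of a non-interactive *locally* private protocol with $m^2$ users. Second, we show that the two models are polynomially equivalent for all statistical tasks. One round of local reports from $\mathrm{poly}(m)$ users reproduces the distribution of the noisy embedding, with no dependence on the number of features or the size of the domain. The restriction to one release can be expensive. Synthetic data from which halfspaces on $\{0,1\}^d$ can be learned requires $2^{\Omega(d)}$ records under any features, additive noise and generator, although polynomially many suffice for other private mechanisms.

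## 1 Introduction

Differential privacy (DP) charges an algorithm for each look at sensitive data. This is awkward for generative modelling, where training normally consults the data thousands of times.

Harder, Adamczewski and Park [1] avoid the repeated charge. Their method, DP-MERF, averages a norm-bounded feature map over the dataset, adds Gaussian noise once, and fits a generator to the result. Later work has replaced their random Fourier features by Hermite, perceptual and neural tangent features [2, 3, 4]. The aim throughout is synthetic data that supports downstream tasks not fixed in advance.

Existing guarantees for these methods concern a particular kernel and its maximum mean discrepancy (MMD). They do not say whether a failure on a downstream task could be repaired by better features or a better generator. We therefore ask: *what can be learned from one noisy mean embedding, if the features and the generator are the best possible?* Our contributions are as follows.

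**(1) We determine the optimal accuracy of a single release.**

- *A formula for every workload:* The optimal error is, within a factor of four, the value of a semidefinite program. This holds at every dataset size.
- *Linear read-out is optimal:* Once the features are well chosen, no generator improves the worst per-query error of linear read-out by more than this factor.
- *Other noise does not help:* A lower bound of the same form holds for every additive noise distribution.

**(2) We identify the single release with the non-interactive local model.**

- *Quadratic exchange rate:* For linear queries, one release on $m$ records is worth $m^2$ local reports, up to constants in the error.
- *All tasks, in any dimension:* A local protocol can simulate the release itself, using a number of users that does not depend on the number of features.
- *An exponential price:* Linear classifiers and decision lists need exponentially many records, although even interactive local protocols learn them from polynomially many.

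Sec. 2 fixes the models. Sec. 3 treats linear queries and Sec. 4 general tasks. Earlier work is discussed in Sec. 5 and examples in Sec. 6. The proofs are in the Supplementary Material.

## 2 Background

Records lie in a finite set $\mathcal X$, whose size enters none of the bounds in Secs. 3 and 4. For a scalar or vector function $f$ on $\mathcal X$, we write $f(P)$ for its mean under a distribution $P$ and $f(\mathcal D)$ for its average over a dataset $\mathcal D$. The letter $Z$ denotes an independent standard Gaussian of the appropriate shape, and TV denotes total variation distance. Matrix norms are operator norms unless marked otherwise. Throughout, $\sigma\ge1$ and $0<\epsilon\le1$.

### 2.1 Noisy mean embeddings

An **additive release** of $\mathcal D=(x_1,\dots,x_m)$ is a pair $(\omega,S)$ with
$$S=\sum_{i=1}^m\phi_\omega(x_i)+\zeta .$$
Here $\phi_\omega:\mathcal X\to\mathbb R^D$ is a feature map of any dimension, and the public seed $\omega$ and the noise $\zeta$ are jointly independent of the data. The release is $(\epsilon,\delta)$-DP if replacing one record changes the probability $p$ of any event to at most $e^\epsilon p+\delta$.

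A **Gaussian release** has $\|\phi_\omega(x)\|\le1$ and $\zeta=2\sigma Z$. Then $S/m$ is the privatized embedding of [1], with sensitivity $2/m$ and noise multiplier $\sigma$. The labeled, imbalanced and heterogeneous variants of DP-MERF take this form after their statistics are rescaled and concatenated. Training a generator, sampling from it and fitting downstream models are all post-processing.

### 2.2 Local differential privacy

In a **local protocol**, each of $n$ users applies an $(\epsilon,0)$-DP randomizer to her own record, and an analyst post-processes the reports. The randomizers may differ between users and may depend on a public seed. Unless stated otherwise, local protocols are *non-interactive*: no randomizer depends on another user's report.

### 2.3 Workloads and factorization

A workload $\mathcal F$ is a finite set of functions $f:\mathcal X\to[-1,1]$. A mechanism that returns answers $(a_f)_{f\in\mathcal F}$ has **error**
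$$\max_{\mathcal D}\max_{f\in\mathcal F}\big(\mathbb E(a_f-f(\mathcal D))^2\big)^{1/2}.$$
A synthetic distribution $Q$ gives the answers $a_f=f(Q)$. Let $\mathrm{err}_{\rm once}(\mathcal F,m,\sigma)$ be the infimum of the error over all Gaussian releases and all post-processings. Define $\mathrm{err}_{\rm loc}(\mathcal F,n,\epsilon)$ in the same way for local protocols.

For $\tau>0$, set
$$\Gamma_{\mathcal F}(\tau)=\min_{\psi,\,w,\,c}\Big\{\max_{f,x}\big|f(x)-c_f-\langle w_f,\psi(x)\rangle\big|+\tau\max_f\|w_f\|\Big\},\tag{1}$$
where $\psi$ maps $\mathcal X$ into a Euclidean unit ball, the $w_f$ are vectors and the $c_f$ are scalars. This is a penalized form of the approximate $\gamma_2$ factorization norm, and it can be computed by semidefinite programming [5, 6].

## 3 One release for linear queries

Any solution of (1) suggests a mechanism: release the noisy mean of $\psi$ and answer $f$ by $c_f+\langle w_f,S/m\rangle$. The two terms in (1) bound its bias and its noise. A generator can do much more than this, since it is nonlinear and can exploit the fact that the data form a probability distribution. Our first result limits the gain.

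### 3.1 Bounds on the optimal error

**Theorem 3.1.** *For every workload $\mathcal F$ and all $m,n\ge1$:*

*(i) Gaussian releases satisfy*
$$\tfrac14\,\Gamma_{\mathcal F}\!\Big(\frac{2\sigma}{m}\Big)\le \mathrm{err}_{\rm once}(\mathcal F,m,\sigma)\le\Gamma_{\mathcal F}\!\Big(\frac{2\sigma}{m}\Big).$$
*The upper bound, multiplied by $4\sqrt{\log(2|\mathcal F|)}$, is achieved by a synthetic distribution.*

*(ii) Every post-processing of an $(\epsilon,\delta)$-DP additive release has error at least*
$$\tfrac13\Big(\Gamma_{\mathcal F}\Big(\frac1{\epsilon m}\Big)-4m\delta\Big).$$

*(iii) Local protocols satisfy*
$$\tfrac14\,\Gamma_{\mathcal F}\!\Big(\frac1{\epsilon\sqrt n}\Big)\le \mathrm{err}_{\rm loc}(\mathcal F,n,\epsilon)\le3\,\Gamma_{\mathcal F}\!\Big(\frac1{\epsilon\sqrt n}\Big).$$

*In particular, $\mathrm{err}_{\rm loc}(\mathcal F,m^2,\frac1{2\sigma})$ lies between $\frac14$ and $12$ times $\mathrm{err}_{\rm once}(\mathcal F,m,\sigma)$.*

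See Supplementary Sec. A for the proof.

**Remark 1.** The lower bound builds a new kernel from the given features. For a Gaussian release and a fixed record $x_0$, this kernel is
$$\mathbb E_\omega\exp\!\Big(\frac{\langle\phi_\omega(x)-\phi_\omega(x_0),\ \phi_\omega(x')-\phi_\omega(x_0)\rangle}{4\sigma^2}\Big)-1 .$$
Every query that some generator answers accurately from the original embedding can be read linearly from the embedding of the new kernel.

**Remark 2.** It matters that each query must be accurate. For averaged squared losses such as MMD, fitting a distribution can improve greatly on linear read-out, and one Gaussian release is optimal among all private mechanisms up to polylogarithmic factors [7]. Near-optimality in MMD is therefore compatible with the downstream failures in Sec. 6.

## 4 Extension beyond linear queries

### 4.1 Labeled data

Synthetic data is usually judged by training a classifier on it and testing on real data. A classifier may be good even when many queries are answered badly, so this needs a separate bound.

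The *margin complexity* $\mathrm{mc}(\mathcal H)$ of a class of $\pm1$-valued functions is the least $M$ for which there are vectors $\psi(x)$ and $w_h$ in a unit ball with $h(x)\langle w_h,\psi(x)\rangle\ge1/M$ for all $h\in\mathcal H$ and all $x$.

**Proposition 4.1.** *Let $\mathcal H$ be closed under negation. Consider an $(\epsilon,\delta)$-DP additive release of $m$ labeled records, with $\delta\le1/(16m)$. Suppose that some post-processing returns a classifier of expected test error at most $1/4$ whenever the inputs are i.i.d. from any distribution and labeled by any $h\in\mathcal H$. Then*
$$m\ge\frac{\mathrm{mc}(\mathcal H)}{4(e^\epsilon-1)} .$$

See Supplementary Sec. B for the proof.

### 4.2 Arbitrary tasks

The agreement with the local model extends to every task defined on a data distribution.

**Theorem 4.2.** *Let $0<\eta<1$.*

*(i) For every Gaussian release on $m$ records there is a local protocol with*
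$$n=O\!\Big(\frac{m^{10}}{\eta^{11}\epsilon^2}\log\frac{2m}{\epsilon\eta}\Big)$$
*users with the following property. For every $P$, its output on i.i.d. records from $P$ is within $\eta$ in TV of the release on i.i.d. records from $P$. The implied constant is universal.*

*(ii) Conversely, every local protocol with $n$ users can be simulated in the same sense by post-processing one Gaussian release on $\tilde O(\sigma n^2/\eta^2)$ records.*

See Supplementary Secs. C and D for the proof.

Two things make (i) difficult. When $D$ is very large, $\mathrm{poly}(m)$ reports cannot estimate even the mean of $S$. Also, $S$ contains a sampling fluctuation of order $\sqrt m$, which can dominate the noise and need not be Gaussian.

Algorithm 1 produces one sample from the law of $S$ without learning that law. It attaches a short random fingerprint $u(x)$ to each record, runs a local version of DP-MERF on the fingerprints, and maps synthetic fingerprints back to $\mathbb R^D$ by ridge regression. The noise in the regression matrix is large in norm. It is isotropic, however, so it can serve as part of the noise that $S$ must contain anyway.

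We may fix $\omega$, which the analyst draws. We may assume $\|\phi(x)\|=1$, by appending a coordinate that is later discarded. It suffices to simulate $\sum_i\phi(x_i)+Z$, because the analyst can add the remaining noise.

---

**Algorithm 1** Local simulation of a noisy mean embedding

**Require:** Unit-norm features $\phi$, and $m,\eta,\epsilon$. Put
$$\lambda=\Big(\frac\eta{15m}\Big)^2,\qquad k=\Big\lceil\frac{20}{\eta\lambda^2}\Big\rceil,\qquad N=\Big\lceil k\Big(\frac{50m}{\lambda\eta}\Big)^2\Big\rceil .$$

**Step 1.** Publish independent standard Gaussians $g_1,\dots,g_k\in\mathbb R^D$, and let $u(x)=\sqrt{2/k}\,(\operatorname{sign}\langle g_j,\phi(x)\rangle)_{j\le k}$, with $\operatorname{sign}0=1$. On the $2^k$ possible fingerprints, choose unit vectors $\Lambda(u)$ with $\langle\Lambda(u),\Lambda(u')\rangle=e^{-\|u-u'\|^2/2}$.

**Step 2.** From three disjoint groups of users, simultaneously collect the averages of $\Lambda(u(x))$, $u(x)u(x)^\top/2$ and $\phi(x)u(x)^\top/\sqrt2$, each with noise $Z/\sqrt N$ (Lemma C.1). Call the results $Y_1,Y_2,Y_3$.

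**Step 3.** Let $Q$ minimize $\|Y_1-\Lambda(Q)\|$ over distributions on fingerprints. Let $y$ be the sum of $m$ independent draws from $Q$.

**Step 4.** Let $\hat G$ be a positive semidefinite matrix nearest to $2Y_2$ in operator norm. Put $v=(\hat G+\lambda I)^{-1}y$.

**Step 5.** Output $\sqrt2\,Y_3v+\sqrt{1-2\|v\|^2/N}\;Z$.

---

**Remark 3.** The exponent of $m$ cannot be below two. With $\phi(x)=x\in\{0,1\}$ and a large constant $C$, one release distinguishes $\mathrm{Bernoulli}(0)$ from $\mathrm{Bernoulli}(C\sigma/m)$. A local report contributes only $O(\epsilon^2\sigma^2/m^2)$ to the KL divergence between these cases [8].

**Remark 4.** Part (i) fails for general $(\epsilon,\delta)$-DP noise. A histogram with truncated Laplace noise locates a point mass from $O(\epsilon^{-1}\log(1/\delta))$ records. By Fano's inequality, a local protocol needs $\Omega(\log|\mathcal X|)$ users for this. Balcer and Cheu [9] observed the same obstruction in the shuffle model.

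## 5 Related work

**Private mean embeddings.** Synthetic data from a private kernel embedding goes back to Balog et al. [10], and noisy sketches are studied in compressive learning [11]. The bound in [1] compares objectives on a fixed pair of samples, and [3] extends it to the minimizer. Ding, He and Zhu [12] obtain minimax rates for particular smoothness classes by matching noisy moments. These works analyze specific features or losses, whereas Theorem 3.1 optimizes over all features and generators for an arbitrary workload.

**Factorization mechanisms.** The closest work is by Edmonds, Nikolov and Ullman [5], and our upper bounds use their approximate factorization mechanism. In the central model, they prove factorization optimal when the dataset is sufficiently large or when the error distribution does not depend on the data. Nikolov and Tang [13] treat unbiased mechanisms. A generator trained on a small dataset meets none of these conditions, and parts (i) and (ii) of Theorem 3.1 need none of them. In the local model, [5] characterizes the expected maximum error $\alpha$ up to factors of $\log(1/\alpha)$ and $\log|\mathcal F|$. Part (iii) is a counterpart for per-query error that loses no logarithm.

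**Restricted models of privacy.** Kasiviswanathan et al. [14] showed that local protocols are equivalent to statistical queries, and Theorem 4.2(ii) is an application of their rejection sampler. Daniely and Feldman [15] proved a margin-complexity lower bound for non-interactive local learning. Proposition 4.1 shows that this barrier persists with a trusted curator. Cheu and Ullman [16] proved exponential lower bounds for pan-private and shuffle protocols by a hybrid argument, which we adapt. Pan-privacy includes sequentially interactive local protocols, so their bounds cannot establish the hardness of halfspaces. We know of no earlier dimension-free simulation of the central Gaussian mechanism by a non-interactive local protocol.

**Techniques.** Passing from two-point bounds to affine estimators follows Donoho [17] and Polyanskiy and Wu [18]. Here a single Hilbert norm must serve all queries at once. Algorithm 1 uses sign fingerprints [19], regularized spectral approximation by random features [20], the idea of one-pass matrix sketching [21], and the projection mechanism [7, 22]. That approximate local privacy can be made pure, as in Lemma C.1, is known from [23].

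## 6 Examples

**Linear classifiers and decision lists.** On $\{0,1\}^d$, halfspaces have margin complexity $2^{\Omega(d)}$ [24] and decision lists have margin complexity $2^{\Omega(d^{1/3})}$ [25]. Both statements appear in this form in [15]. By Proposition 4.1, an additive release needs that many records, whatever the features, generator and downstream learner.

In contrast, the mechanism of Blum, Ligett and Roth [26] answers a workload to any fixed accuracy with synthetic data, using $O(\log|\mathcal X|\log|\mathcal F|/\epsilon)$ records. Take $\mathcal F$ to be the error indicators of either class. Then $\mathrm{poly}(d)/\epsilon$ records give synthetic data on which empirical risk minimization succeeds. Both classes can also be learned by *interactive* local protocols with polynomially many users [15].

**Tabular data.** Let $\mathcal F$ consist of the queries "all attributes in $T$ are zero", for $T\subseteq\{1,\dots,d\}$. Its matrix is the disjointness matrix. For every fixed entrywise tolerance in $(0,1/2)$, the approximate $\gamma_2$ norm of this matrix is $2^{\Theta(\sqrt d)}$ [6, 27]. Theorem 3.1(i) then shows that error $1/20$ takes $m=\sigma\,2^{\Theta(\sqrt d)}$ records with one Gaussian release. The mechanism of [26] needs $O(d^2/\epsilon)$.

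**Other tasks.** By Theorem 4.2, every superpolynomial lower bound for a statistical task in the non-interactive local model transfers to Gaussian releases, with an additive loss $\eta$ in success probability. This includes the bounds of Dagan and Feldman [28] for large-margin classifiers and convex linear models.

## 7 Summary and Discussion

A trusted curator who publishes one Gaussian mean embedding has a quadratic advantage over non-interactive local privacy for linear queries, and at most a polynomial advantage for any statistical task. Better kernels and generators cannot change this.

Our lower bounds are worst-case over data distributions, so they are consistent with good performance when the features suit the data. The simulation is not computationally efficient, and we only locate its optimal exponent between 2 and 10. We also leave open whether the factor $\sqrt{\log|\mathcal F|}$ is needed when the answers must come from a synthetic distribution.

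## References

[1] F. Harder, K. Adamczewski, M. Park. DP-MERF: Differentially private mean embeddings with random features for practical privacy-preserving data generation. AISTATS 2021.

[2] M. Vinaroz et al. Hermite polynomial features for private data generation. ICML 2022.

[3] F. Harder et al. Pre-trained perceptual features improve differentially private image generation. TMLR 2023.

[4] Y. Yang et al. Differentially private neural tangent kernels for privacy-preserving data generation. arXiv:2303.01687.

[5] A. Edmonds, A. Nikolov, J. Ullman. The power of factorization mechanisms in local and central differential privacy. STOC 2020.

[6] N. Linial, A. Shraibman. Lower bounds in communication complexity based on factorization norms. Random Struct. Algorithms, 2009.

[7] A. Nikolov, K. Talwar, L. Zhang. The geometry of differential privacy: the sparse and approximate cases. STOC 2013.

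[8] J. Duchi, M. Jordan, M. Wainwright. Minimax optimal procedures for locally private estimation. JASA, 2018.

[9] V. Balcer, A. Cheu. Separating local and shuffled differential privacy via histograms. ITC 2020.

[10] M. Balog, I. Tolstikhin, B. Schölkopf. Differentially private database release via kernel mean embeddings. ICML 2018.

[11] A. Chatalic et al. Compressive learning with privacy guarantees. Information and Inference, 2022.

[12] R. Ding, Y. He, Y. Zhu. Minimax optimal differentially private synthetic data for smooth queries, arXiv:2602.01607; Differentially private synthetic data via generalized moment matching, arXiv:2610.30196.

[13] A. Nikolov, H. Tang. General Gaussian noise mechanisms and their optimality for unbiased mean estimation. arXiv:2301.13850.

[14] S. Kasiviswanathan et al. What can we learn privately? SIAM J. Comput., 2011.

[15] A. Daniely, V. Feldman. Locally private learning without interaction requires separation. NeurIPS 2019.

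[16] A. Cheu, J. Ullman. The limits of pan privacy and shuffle privacy for learning and estimation. STOC 2021.

[17] D. Donoho. Statistical estimation and optimal recovery. Ann. Statist., 1994.

[18] Y. Polyanskiy, Y. Wu. Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. Preprint, 2019.

[19] M. Charikar. Similarity estimation techniques from rounding algorithms. STOC 2002.

[20] H. Avron et al. Random Fourier features for kernel ridge regression. ICML 2017.

[21] N. Halko, P.-G. Martinsson, J. Tropp. Finding structure with randomness. SIAM Review, 2011.

[22] J. Błasiok, M. Bun, A. Nikolov, T. Steinke. Towards instance-optimal private query release. SODA 2019.

[23] M. Bun, J. Nelson, U. Stemmer. Heavy hitters and the structure of local privacy. PODS 2018.

[24] M. Goldmann, J. Håstad, A. Razborov. Majority gates vs. general weighted threshold gates, Comput. Complexity, 1992; A. Sherstov. Halfspace matrices, Comput. Complexity, 2008.

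[25] H. Buhrman, N. Vereshchagin, R. de Wolf. On computation and communication with small bias. CCC 2007.

[26] A. Blum, K. Ligett, A. Roth. A learning theory approach to noninteractive database privacy. JACM, 2013.

[27] A. Razborov. Quantum communication complexity of symmetric predicates, Izv. Math., 2003; S. Aaronson, A. Ambainis. Quantum search of spatial regions, Theory of Computing, 2005.

[28] Y. Dagan, V. Feldman. Interaction is necessary for distributed learning with privacy or communication constraints. STOC 2020.

---

# Supplementary Material

## A Derivation of the bounds on the optimal error

We clip all answers to $[-1,1]$, which cannot increase the error. Fix a reference record $x_0$.

### A.1 From pairs of distributions to a factorization

**Lemma A.1.** *Let $\Psi$ map $\mathcal X$ into a Hilbert space, with $\|\Psi(x)\|\le\chi$. Suppose that for all $f\in\mathcal F$ and all distributions $P,P'$,*
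$$f(P)-f(P')\le2\beta+r\|\Psi(P)-\Psi(P')\| .$$
*Then $\Gamma_{\mathcal F}(\tau)\le\beta+\tau r\chi$ for every $\tau>0$.*

*Proof.* Work in the finite-dimensional span of $\Psi(\mathcal X)$. The hypothesis says that, for each $f$,
$$\max_{P,P'}\ \min_{\|w\|\le r}\ \big[f(P)-f(P')-\langle w,\Psi(P)-\Psi(P')\rangle\big]\le2\beta .$$
The bracket is affine in $w$ and in $(P,P')$, and both domains are compact and convex. By the minimax theorem, one vector $w_f$ works for all pairs. Taking point masses shows that $f-\langle w_f,\Psi\rangle$ has oscillation at most $2\beta$, so it is within $\beta$ of a constant $c_f$. Use $\Psi/\chi$ and $\chi w_f$ in (1). ∎

### A.2 Additive releases

Let $R_x$ be the law of $(\omega,\phi_\omega(x)+\zeta)$. We use a decomposition
$$R_x=(1+\Psi(x))R_{x_0}+E_x,\qquad\|\Psi(x)\|_{L^2(R_{x_0})}\le\chi,\qquad\|E_x\|_1\le\kappa,\tag{2}$$
where $\Psi(x)$ is a function on the output space and $E_x$ is a signed measure.

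For a Gaussian release, take $1+\Psi(x)=dR_x/dR_{x_0}$. Then $\kappa=0$. The Gaussian $\chi^2$ formula and $\|\phi_\omega(x)-\phi_\omega(x_0)\|\le2$ allow $\chi^2=e^{1/\sigma^2}-1\le(e-1)/\sigma^2$.

For an $(\epsilon,\delta)$-DP additive release, fix $m-1$ records and subtract their features. This shows that $x\mapsto R_x$ is $(\epsilon,\delta)$-DP. Let $p_x$ be densities with respect to a common measure, and let $1+\Psi(x)$ be $p_x/p_{x_0}$ clipped to $[e^{-\epsilon},e^\epsilon]$. Then
$$\|E_x\|_1=\int(p_x-e^\epsilon p_{x_0})_++\int(e^{-\epsilon}p_{x_0}-p_x)_+\le2\delta,$$
so (2) holds with $\chi=e^\epsilon-1$ and $\kappa=2\delta$.

**Lemma A.2.** *Let $a\in[-1,1]$ be a post-processing of an additive release satisfying (2). Let $b:\mathcal X^m\to[-1,1]$ satisfy $\mathbb E(a-b(\mathcal D))^2\le\alpha^2$ on every dataset $\mathcal D$. Then*
$$|\mathbb E_{P^m}a-\mathbb E_{P'^m}a|\le m\alpha\|\Psi(P)-\Psi(P')\|+4m\kappa .$$

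*Proof.* Change the distribution of the records from $P'$ to $P$, one at a time. At step $i$, condition on the other records. The release is then a function of $Y=(\omega,\phi_\omega(x_i)+\zeta)$.

Let $\mathcal D_0$ be the dataset with $x_0$ in position $i$, and put $g(Y)=\mathbb E[a\mid Y]-b(\mathcal D_0)$. The function $g$ does not depend on $x_i$, and $|g|\le2$. Accuracy on $\mathcal D_0$ and Jensen's inequality give $\|g\|_{L^2(R_{x_0})}\le\alpha$.

Write $R_P$ and $E_P$ for the mixtures over $x\sim P$. Since $R_P-R_{P'}$ has total mass zero, step $i$ changes the conditional mean of $a$ by
$$\int g\,d(R_P-R_{P'})=\langle g,\Psi(P)-\Psi(P')\rangle+\int g\,d(E_P-E_{P'}).$$
This is at most $\alpha\|\Psi(P)-\Psi(P')\|+4\kappa$ in absolute value. Average over the other records and sum over $i$. ∎

*Lower bounds in (i) and (ii).* If the error is $\alpha$, then $|\mathbb E_{P^m}a_f-f(P)|\le\alpha$. Lemma A.2 with $b(\mathcal D)=f(\mathcal D)$ gives the hypothesis of Lemma A.1 with $\beta=\alpha+2m\kappa$ and $r=m\alpha$. In the Gaussian case,
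$$\Gamma_{\mathcal F}(2\sigma/m)\le(1+2\sqrt{e-1})\,\alpha\le4\alpha .$$
In the general case,
$$\Gamma_{\mathcal F}(1/(\epsilon m))\le\alpha+4m\delta+\alpha(e^\epsilon-1)/\epsilon\le3\alpha+4m\delta .$$

*Upper bounds in (i).* Let $\tau=2\sigma/m$, take a minimizer of (1), and release with $\phi=\psi$. The answer $a_f=c_f+\langle w_f,S/m\rangle$ has bias at most the first term of (1). Its noise is Gaussian, with standard deviation at most the second term.

For synthetic data, let $Q$ minimize $\max_f|f(Q)-a_f|$. The empirical distribution is a candidate, so
$$\max_f|f(Q)-f(\mathcal D)|\le2\max_f|a_f-f(\mathcal D)| .$$
Any standard Gaussians $(Z_f)$ satisfy $\mathbb E\max_fZ_f^2\le4\log\sum_f\mathbb Ee^{Z_f^2/4}\le4\log(2|\mathcal F|)$. This gives the stated factor. ∎

### A.3 Local protocols

*Lower bound in (iii).* Let $R_{i,x}$ be the law of the report $Y_i$ of user $i$ on record $x$, given the public seed. Define
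$$\Psi(x)=\frac1{\sqrt n}\Big(\frac{dR_{i,x}}{dR_{i,x_0}}-1\Big)_{i\le n}.$$
Its $i$th component is measured in $L^2$ of the seed and a report from $R_{i,x_0}$. Privacy gives $\|\Psi(x)\|\le e^\epsilon-1$.

Draw the records independently from $P_t=(1-t)P'+tP$, and put
$$s_i=\frac{d(R_{i,P}-R_{i,P'})}{dR_{i,x_i}}(Y_i).$$
Given the data and the seed, the $s_i$ are independent and have mean zero. Since $R_{i,x_i}\ge e^{-\epsilon}R_{i,x_0}$,
$$\mathbb E\Big(\sum_is_i\Big)^2=\sum_i\mathbb Es_i^2\le e^\epsilon n\,\|\Psi(P)-\Psi(P')\|^2 .$$
Multiplication by $s_i$ replaces the law of report $i$ by the signed measure $R_{i,P}-R_{i,P'}$. For a protocol of error $\alpha$, the product rule and Cauchy–Schwarz therefore give
$$\frac d{dt}\mathbb E_{P_t^n}a_f=\mathbb E\Big[a_f\sum_is_i\Big]=\mathbb E\Big[(a_f-f(\mathcal D))\sum_is_i\Big]\le\alpha\sqrt{e^\epsilon n}\,\|\Psi(P)-\Psi(P')\| .$$
Integrate over $t\in[0,1]$, and apply Lemma A.1 with $\beta=\alpha$ and $r=\alpha\sqrt{e^\epsilon n}$:
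$$\Gamma_{\mathcal F}(1/(\epsilon\sqrt n))\le\big(1+e^{\epsilon/2}(e^\epsilon-1)/\epsilon\big)\alpha\le4\alpha .$$

*Upper bound in (iii).* Take a minimizer of (1) at $\tau=1/(\epsilon\sqrt n)$, and pad $\psi$ to unit norm. Publish independent standard Gaussians $g_i$. User $i$ reports the bit $b_i=\operatorname{sign}\langle g_i,\psi(x_i)\rangle$, flipped with probability $1/(1+e^\epsilon)$.

The vector $\sqrt{\pi/2}\,\coth(\epsilon/2)\,b_ig_i$ has mean $\psi(x_i)$. Its second moment in any unit direction is $\frac\pi2\coth^2(\epsilon/2)\le9/\epsilon^2$. Averaging these vectors and reading out linearly gives error at most $3\Gamma_{\mathcal F}(\tau)$. ∎

## B Derivation of the bound for labeled data

Use (2) on labeled records, with $\chi=e^\epsilon-1$ and $\kappa=2\delta$. Put $\xi(x)=\Psi(x,1)-\Psi(x,-1)$, so that $\|\xi(x)\|\le2\chi$.

Fix $h\in\mathcal H$ and an input distribution $\mu$. Let $\hat h$ be the returned classifier, and let $a=\mathbb E_{x\sim\mu}[\hat h(x)h(x)]$. The mean of $a$ is at least $1/2$ when the labels are given by $h$, and at most $-1/2$ when they are given by $-h$. Lemma A.2 with $b=0$ and $\alpha=1$ yields
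$$1\le m\,\big\|\mathbb E_{x\sim\mu}[h(x)\xi(x)]\big\|+8m\delta .$$
This holds for every $\mu$, and $8m\delta\le1/2$. Hence the convex hull of the points $h(x)\xi(x)$ is at distance at least $1/(2m)$ from the origin.

Let $w_h$ be the unit vector towards the nearest point of this hull. Then $h(x)\langle w_h,\xi(x)\rangle\ge1/(2m)$ for all $x$. The embedding $\xi/(2\chi)$ does not depend on $h$, so $\mathrm{mc}(\mathcal H)\le4m\chi$. ∎

## C Derivation of the local simulation

Let $\gamma$ be the standard Gaussian measure. The density of $a+Z$ with respect to $\gamma$ is $L(a,z)=e^{\langle a,z\rangle-\|a\|^2/2}$, and
$$\mathbb E\,L(a,Z)L(a',Z)=e^{\langle a,a'\rangle}.\tag{3}$$
For random vectors $U,V$, put $\rho(U,V)=\mathrm{TV}(U+Z,V+Z)$. We use three properties of $\rho$.

- **(a)** For i.i.d. copies, $\rho(\sum_{i\le m}U_i,\sum_{i\le m}V_i)\le m\rho(U,V)$. This follows by replacing one summand at a time.
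- **(b)** If $\|M\|\le1$, then $\rho(MU,MV)\le\rho(U,V)$. Indeed, $MU+Z$ has the law of $M(U+Z')+(I-MM^\top)^{1/2}Z''$.
- **(c)** Under any coupling, $\rho(U,V)\le\frac12\mathbb E\|U-V\|$. This follows from the bound for two Gaussians and the convexity of TV.

### C.1 Collecting averages

**Lemma C.1.** *Let $\xi$ map $\mathcal X$ into a Euclidean unit ball of any dimension. For some integer $T=O(\epsilon^{-2}\log(2N/(\epsilon\eta)))$, there is a local protocol with $NT$ users whose output on any dataset $\mathcal D$ is within $\eta/15$ in TV of $\xi(\mathcal D)+Z/\sqrt N$.*

*Proof.* If every user reported $\xi(x)/\sqrt T+Z$, then $\sqrt T$ times the average report would have exactly the required law.

Instead, each user clips the density $L=L(\xi(x)/\sqrt T,\cdot)$ to $[e^{-\epsilon/4},e^{\epsilon/4}]$, normalizes it, and reports a sample from the result. The normalized density lies in $[e^{-\epsilon/2},e^{\epsilon/2}]$, so this is $(\epsilon,0)$-DP.

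The change in TV is at most the $L^1(\gamma)$ cost of clipping. For $T\ge4/\epsilon$, that cost is at most
$$\Pr_{L\gamma}(\log L>\epsilon/4)+\Pr_\gamma(\log L<-\epsilon/4)\le2e^{-\epsilon^2T/128}.$$
Here we used that $\log L$ is Gaussian under both measures, with variance at most $1/T$ and mean at most $1/(2T)\le\epsilon/8$ in absolute value. Choose $T$ so that $2NTe^{-\epsilon^2T/128}\le\eta/15$. ∎

### C.2 Residuals hidden by the noise

The next lemma allows $U-V$ to have constant length, provided that it is small in every fixed direction. No independence between $U-V$ and $V$ is assumed.

**Lemma C.2.** *Let $\|U\|^2,\|V\|^2\le2$ and $\Delta=U-V$. If $\mathbb E\Delta\Delta^\top\preceq\lambda I$, then $\rho(U,V)\le3\sqrt\lambda$.*

*Proof.* Let $U_t=V+t\Delta$ and $p_t(z)=\mathbb E\,L(U_t,z)$. Then $\rho(U,V)\le\frac12\int_0^1\|\partial_tp_t\|_{L^2(\gamma)}dt$.

Let primes denote an independent copy. By (3), $\langle p_t,p_s\rangle=\mathbb Ee^{\langle U_t,U'_s\rangle}$. Differentiating in $t$ and $s$, which is justified by boundedness, gives
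$$\|\partial_tp_t\|^2=\mathbb E\big[\langle\Delta,\Delta'\rangle e^{\langle U_t,U_t'\rangle}\big]+\mathbb E\big[\langle\Delta,U_t'\rangle\langle U_t,\Delta'\rangle e^{\langle U_t,U_t'\rangle}\big].$$

The hypothesis implies $\|\mathbb E[\Delta g]\|^2\le\lambda\mathbb Eg^2$ for every scalar random variable $g$. By (3), the first term therefore equals
$$\int\big\|\mathbb E[\Delta\,L(U_t,z)]\big\|^2d\gamma(z)\le\lambda\,\mathbb Ee^{\|U_t\|^2}\le e^2\lambda .$$
By independence, $\mathbb E\langle\Delta,U_t'\rangle^2\le2\lambda$. Cauchy–Schwarz then bounds the second term by $2e^2\lambda$. Thus $\rho(U,V)\le\frac12e\sqrt{3\lambda}\le3\sqrt\lambda$. ∎

### C.3 Regression on fingerprints

For $x\sim P$, define
$$G=\mathbb E\,u(x)u(x)^\top,\qquad B=\mathbb E\,\phi(x)u(x)^\top,\qquad M=B(G+\lambda I)^{-1}.$$

**Lemma C.3.** *With probability at least $1-4/(k\lambda^2)$ over $g_1,\dots,g_k$, we have $\|M\|\le1$ and $\rho(\phi(x),Mu(x))\le3\sqrt\lambda$.*

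*Proof.* Define operators on $L^2(P)$ by $\Phi f=\mathbb E[f(x)\phi(x)]$ and $\Theta f=\mathbb E[f(x)u(x)]$. Then $K=\Phi^*\Phi$ and $K'=\Theta^*\Theta$ have kernels $\langle\phi(x),\phi(x')\rangle$ and $\langle u(x),u(x')\rangle$.

Over the $g_j$, the second kernel has mean $\frac4\pi\arcsin\langle\phi(x),\phi(x')\rangle$ and variance at most $4/k$. The power series of $\arcsin t$ begins with $t$ and has nonnegative coefficients. The Schur product theorem therefore gives $\mathbb EK'\succeq K$. Also $\mathbb E\|K'-\mathbb EK'\|_{\rm HS}^2\le4/k$. By Markov's inequality, with the stated probability,
$$K\preceq K'+\lambda I .$$

On this event, put $J=(K'+\lambda I)^{-1}$. Then $\|\Phi J^{1/2}\|\le1$, so $\Phi J\Phi^*\preceq I$. Since $M=\Phi\Theta^*(\Theta\Theta^*+\lambda I)^{-1}=\Phi J\Theta^*$,
$$MM^\top=\Phi JK'J\Phi^*\preceq\Phi J\Phi^*\preceq I .$$
Let $\Delta=\phi(x)-Mu(x)$. The operator $f\mapsto\mathbb E[f\Delta]$ equals $\Phi-M\Theta=\lambda\Phi J$. Hence
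$$\mathbb E\Delta\Delta^\top=\lambda^2\Phi J^2\Phi^*\preceq\lambda\,\Phi J\Phi^*\preceq\lambda I .$$
Finally $\|Mu(x)\|^2\le\|u(x)\|^2=2$, so Lemma C.2 applies. ∎

### C.4 Proof of Theorem 4.2(i)

All three statistics in Step 2 have Euclidean (Frobenius) norm one, and all are fixed before any report is sent. At a total cost of $\eta/5$ in TV, Lemma C.1 lets us treat each $Y_j$ as an average over at least $N$ records plus independent noise $Z/\sqrt N$.

The event in Lemma C.3 fails with probability at most $\eta/5$. Fix $g_1,\dots,g_k$ for which it holds. We make three comparisons.

**From the output to $My+Z$.** Write $\sqrt2Y_3=\hat B+\sqrt{2/N}\,\Xi$. Here $\hat B$ is the empirical version of $B$, and the standard Gaussian matrix $\Xi$ is independent of $(\hat B,v,y)$.

We have $\|v\|\le\sqrt2m/\lambda$, so $2\|v\|^2/N\le1$ and Step 5 is well defined. Given $v$, the vector $\Xi v$ is $\mathcal N(0,\|v\|^2I)$. The output therefore has exactly the law of $\hat Bv+Z$.

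Since $B=M(G+\lambda I)$ and $y=(\hat G+\lambda I)v$,
$$\hat Bv-My=(\hat B-B)v+M(G-\hat G)v .$$
The sampling error satisfies $\mathbb E\|\hat B-B\|_F\le\sqrt{2/N}$. A $k\times k$ standard Gaussian matrix has expected operator norm at most $2\sqrt k$, so
$$\mathbb E\|\hat G-G\|\le2\,\mathbb E\|2Y_2-G\|\le\frac{4(1+2\sqrt k)}{\sqrt N}\le12\sqrt{k/N}.$$
By (c),
$$\rho(\hat Bv,My)\le10\,\frac m\lambda\sqrt{k/N}\le\frac\eta5 .$$

**From synthetic to real fingerprints.** Let $P_u$ be the law of $u(x)$, and put $r=Y_1-\Lambda(P_u)$. The point $\Lambda(Q)$ is the projection of $Y_1$ onto a convex set containing $\Lambda(P_u)$. Hence
$$\|\Lambda(Q)-\Lambda(P_u)\|^2\le\langle r,\Lambda(Q)-\Lambda(P_u)\rangle\le2\max_u|\langle r,\Lambda(u)\rangle| .$$
The maximum is over $2^k$ unit vectors. Splitting $r$ into sampling error and Gaussian noise, the right side has mean at most
$$\frac{2\big(1+\sqrt{2\log2^{k+1}}\big)}{\sqrt N}\le6\sqrt{k/N}.$$

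All fingerprints have squared norm two, so $e^{\langle u,u'\rangle}=e^2\langle\Lambda(u),\Lambda(u')\rangle$. By (3), the smoothed densities of $Q$ and $P_u$ are at $L^2(\gamma)$ distance $e\|\Lambda(Q)-\Lambda(P_u)\|$. Thus
$$\mathbb E\,\rho(Q,P_u)\le\tfrac e2\sqrt6\,(k/N)^{1/4}\le4(k/N)^{1/4}.$$
Apply (a) and (b) conditionally on $Q$, and then average. For fresh records $x_1,\dots,x_m\sim P$,
$$\rho\Big(My,\ \sum_iMu(x_i)\Big)\le4m(k/N)^{1/4}\le4m\sqrt{\frac{\lambda\eta}{50m}}\le\frac\eta5 .$$

**From fingerprints to features.** By (a) and Lemma C.3,
$$\rho\Big(\sum_iMu(x_i),\ \sum_i\phi(x_i)\Big)\le3m\sqrt\lambda=\frac\eta5 .$$

The five errors sum to at most $\eta$. The protocol has $3NT$ users, and $N=O(m^{10}/\eta^{11})$. ∎

## D Derivation of the converse

We prove Theorem 4.2(ii). Fix the seed of the local protocol, and let $R_{i,x}$ be its randomizers. For each user $i$, publicly draw independent candidates $z_{i1},\dots,z_{iT}\sim R_{i,x_0}$, and put
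$$q_{it}(x)=e^{-1}\frac{dR_{i,x}}{dR_{i,x_0}}(z_{it})\in[0,1].$$
Accept candidate $t$ with probability $q_{it}(P)$, and keep the first one accepted. This rejection sampler [14] produces independent reports with laws $R_{i,P}$. The probability that some user has no accepted candidate is at most $n(1-e^{-1})^T$, which is at most $\eta/2$ for a suitable $T=O(\log(2n/\eta))$.

Now take the $D=nT$ functions $q_{it}/\sqrt D$ as features. One Gaussian release estimates every $q_{it}(P)$ with mean absolute error at most $m^{-1/2}+2\sigma\sqrt D/m$. Run the sampler with these estimates, coupling the acceptance decisions through common uniform variables. The probability that any decision changes is at most
$$D\big(m^{-1/2}+2\sigma\sqrt D/m\big).$$
This is at most $\eta/2$ for a suitable $m=O(D^2/\eta^2+\sigma D^{3/2}/\eta)$. Applying the analyst's post-processing to the simulated reports completes the simulation. ∎
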